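# The Maximal Order of Black-Box Multi-Step Methods for Large Weighted Linear Complementarity Problems with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent two-step Levenberg-Marquardt method for the weighted linear complementarity problem (WLCP) converges cubically with one matrix factorization and two linear solves per iteration. We ask whether the same work can give a higher order. We consider methods that reach the data matrix only through a black-box solver and a bounded number of matrix-vector products per iteration. They may use any complementarity function and unlimited memory. For WLCPs in mixed form with positive weights, $n$ complementary pairs and $m$ free variables, we prove that one factorization and $p$ solves give order at most $p+1$ when $n-m$ is large. Near every such problem with a regular solution, a deterministic method that starts with accuracy $\varepsilon$ and does not break down has worst-case error at least $(c\varepsilon)^{(p+1)^k}$ after $k$ iterations. Here $c$ is independent of the dimension, and $n-m$ must exceed a constant multiple of $k^3$. For semialgebraic methods, including randomized ones, the order bound holds at almost every instance. For small $\varepsilon$, the $p$-step Levenberg-Marquardt method matches the worst-case bound to within one iteration.

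**Keywords:** Weighted linear complementarity problems; Levenberg-Marquardt method; Maximal order; Lower bounds

## 1 Introduction

Given $P,Q\in\mathbb R^{(n+m)\times n}$, $R\in\mathbb R^{(n+m)\times m}$, $a\in\mathbb R^{n+m}$ and a weight vector $w\ge0$, the weighted linear complementarity problem of Potra [15] asks for $z=(x,s,y)\in\mathbb R^{2n+m}$ with

$$\text{(WLCP)}\qquad x\ge0,\quad s\ge0,\quad Px+Qs+Ry=a,\quad xs=w. \tag{1.1}$$

Products and quotients of vectors are taken componentwise. The model covers Fisher market equilibria and the weighted centering problems of quadratic programming.

The main expense of a Newton-type method for (1.1) is a matrix factorization, so it pays to use each factorization several times. The schemes of Traub [19] and Shamanskii [16] obtain order $p+1$ from $p$ solves with one Jacobian. Fan [9, 10] proved the same order for Levenberg-Marquardt (LM) steps under a local error bound. For weighted complementarity problems, Tang and Zhou [17] gave a quadratically convergent LM method, and Tang, Zhou and Zhang [18] gave a cubically convergent smoothing Newton method. The two-step LM method (TS-LMM) of [20] converges cubically under a local error bound, with one factorization and two solves. That paper proposes fourth order with three solves as a next step.

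Known limits on the order count evaluations of a function and its derivatives, as in the work of Kung and Traub [12] and Woźniakowski [21]. Recently, Colbrook [5] proved the Kung-Traub conjecture. Castro Marín [4] proved that memoryless methods for systems, using $N_F$ function values and $N_J$ Jacobians, have order at most $2^{N_F+N_J-1}$. For the budget of TS-LMM this bound is four. The lower bounds for second-order methods [1] and Gauss-Newton methods [22] also count evaluations. These results do not restrict methods designed for the WLCP, because one Jacobian and one residual already reveal $P,Q,R$ and $a$. Lower bounds that count matrix-vector products [7, 13] do not allow a linear solver.

In this paper we count factorizations and solves, and treat the solver as a black box. We assume that $w>0$, that $Q$ has full column rank, and that $n-m$ is large compared with the number of iterations considered. We prove three results.

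- Arbitrarily near every such WLCP with a regular solution, a deterministic method that makes $p_i$ solves in iteration $i$ either breaks down or has worst-case error at least $(c\varepsilon)^{(p_1+1)\cdots(p_k+1)}$ after $k$ iterations (Theorem 4.1). This includes well-conditioned, strongly monotone problems.
- A semialgebraic method with $p$ solves per iteration has order at most $p+1$ at almost every instance and from almost every starting direction, even if it is randomized (Theorem 4.2).
- On the classes of Theorem 4.1 with small $\varepsilon$, no deterministic method with $p$ solves per iteration saves more than one iteration over the $p$-step LM method in the worst case (Corollary 5.1).

In this model, therefore, the cubic order of TS-LMM cannot be improved, and three solves are necessary for order four.

The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [13, 14]: the data matrix is changed only in directions that the method has not examined. To handle a solver we use the following observation. A low-rank change of the data changes the inverse of a factorized matrix by low rank. But it also moves the solution, and this changes the Jacobian at the solution by a diagonal matrix of high rank.

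Sect. 2 describes the methods and the problem classes. Sect. 3 constructs the resisting perturbation, and Sect. 4 derives the lower bounds. Sect. 5 compares them with the LM method. Sect. 6 contains conclusions and open questions.

## 2 A class of black-box methods

Norms are Euclidean or spectral. Throughout, $w>0$ and the WLCP is in *mixed form*, that is, $Q=\binom{-I}{0}$. Every $Q$ of full column rank can be brought to this form by row operations. Put $G:=[P,R]$ and $u:=(x,y)$. Then (1.1) is equivalent to

$$Gu-a-(w/x,\,0)=0,\qquad x>0,\qquad s=w/x. \tag{2.1}$$

Fix an integer $N\ge1$. A method receives $a$, $w$ and a starting point $z_0$, and learns about $G$ only as follows.

**Algorithm BB($N$)**

**Step 0:** Request at most $N$ *products*. A product returns $Gv$ or $G^Tv$ for a chosen vector $v$. This is iteration 0, and its output is $z_0$. Set $k:=1$.

**Step 1 (factorization):** Choose matrices $K^0,B_j,C_j$ of any compatible sizes, and specify the square matrix

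$$K(G):=K^0+\sum_{j=1}^N B_jG_jC_j,\qquad\text{where each }G_j\text{ is }G\text{ or }G^T. \tag{2.2}$$

Nothing is returned. If $K(G)$ is singular, the method *breaks down*.

**Step 2 (calls):** Make at most $N$ successive calls. Each is a product or a *solve*. A solve returns $K(G)^{-1}v$ for a chosen $v$ and a matrix $K$ specified in this or an earlier iteration. The number $p_k$ of solves is at least one.

**Step 3:** Output $z_k=(x_k,s_k,y_k)$. Increase $k$ by one and return to Step 1.

Every choice, including $p_k$, is an arbitrary function of the input and all earlier answers. No continuity or linear span condition is imposed.

**Remark 2.1** For $\tau\in[0,4)$, the reformulation used in [17, 20] is $F(z)=0$, where $F$ consists of $Px+Qs+Ry-a$ and the $n$ functions

$$\phi_i(x_i,s_i):=(x_i+s_i)^3-\big(x_i^2+s_i^2+(\tau-2)x_is_i+(4-\tau)w_i\big)^{3/2}.$$

Let $J:=F'(z_{k-1})$ and $\lambda:=\mu\|F(z_{k-1})\|^\delta$, with $\mu>0$ and $\delta\in[1,2]$. The *$p$-step LM method* is

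$$t^0:=z_{k-1},\qquad t^{j+1}:=t^j-(J^TJ+\lambda I)^{-1}J^TF(t^j),\qquad z_k:=t^p. \tag{2.3}$$

For $p=2$ this is the full step of TS-LMM. A value of $F$ costs one product. A step of (2.3) is one solve with

$$K=\begin{pmatrix}\lambda I&J^T\\ J&-I\end{pmatrix},$$

which has the form (2.2). Hence (2.3) belongs to BB($2p+1$).

The class also allows other complementarity functions, higher derivatives of $F$ (which do not involve $G$), line searches of bounded length, centrality correctors as in [11], and extrapolation from all earlier iterates.

We study problems near a reference WLCP with data $\bar G=[\bar P,\bar R]$, $a$ and $w$. For $x,x'>0$ define

$$\Phi_E(u):=(\bar G+E)u-a-(w/x,0),\qquad D(u,u'):=\operatorname{diag}\big(w/(xx'),\,0\big).$$

Then we have the exact identity

$$\Phi_E(u')-\Phi_E(u)=\big(\bar G+E+D(u,u')\big)(u'-u). \tag{2.4}$$

**Assumption A** The reference WLCP has a *regular* solution $\bar z=(\bar x,\bar s,\bar y)$, meaning that $\bar H:=\bar G+D(\bar u,\bar u)$ is nonsingular.

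The last $m$ columns of $\bar H$ form $\bar R$. So some set $\mathcal B$ of $m$ rows gives a nonsingular submatrix $\bar R_{\mathcal B}$. We fix $\kappa\ge1$ that bounds

$$\|\bar G\|,\quad\|\bar H^{-1}\|,\quad\|\bar R_{\mathcal B}^{-1}\|,\quad\bar x_i^{\pm1},\quad w_i^{\pm1}\qquad(1\le i\le n).$$

The third quantity is omitted if $m=0$. The set $\mathcal I:=\{1,\dots,n\}\setminus\mathcal B$ has at least $n-m$ elements. We write $\mathbb R^{\mathcal I}$ for the vectors of $\mathbb R^{n+m}$ supported on $\mathcal I$, and put $\mathcal Y:=\{0\}\times\mathbb R^m$.

**Lemma 2.1** *Under Assumption A there are $r\in(0,1/(4\kappa)]$ and $L\ge1$, depending only on $\kappa$, with the following properties. Let $\|E\|\le r$, let $u,u',v,v'$ lie in the closed ball $\mathcal N$ of radius $r$ about $\bar u$, and put $H:=\bar G+E+D(u,u')$.*

*(a) $\|H\|\le L$ and $\|H^{-1}\|\le L$.*

*(b) The entries of $\psi:=2w/x^3$ lie in $[1/L,L]$, and*

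$$\|D(u,u')-D(v,v')\|\le L(\|u-v\|+\|u'-v'\|),$$

$$\|D(u',u')-D(u,u)+\operatorname{diag}(\psi(x'-x),0)\|\le L\|u'-u\|^2 .$$

*(c) If $\Phi_E(u)=0$, $\|u-\bar u\|\le r/2$ and $\|h\|\le r/(2L)$, then $\Phi_E(\cdot)=h$ has exactly one solution in $\mathcal N$. It lies within $L\|h\|$ of $u$.*

*(d) There is a linear map $T:\mathbb R^{\mathcal I}\to\mathbb R^{n+m}$ with $\|T\|\le L$ such that, for every $\eta\in\mathbb R^{\mathcal I}$, the vector $T\eta$ agrees with $\eta$ on $\mathcal I$ and $H^TT\eta\perp\mathcal Y$.*

*Proof* For $r\le1/(4\kappa)$, the coordinates $x_i$ stay in $[1/(2\kappa),2\kappa]$ on $\mathcal N$. So (b) follows from Taylor's formula applied to each diagonal entry. Decrease $r$ until $\|H-\bar H\|\le1/(2\kappa)$ always holds. Then $\|H^{-1}\|\le2\kappa$, and (a) follows for a suitable $L\ge2\kappa$.

By (2.4), the map $v\mapsto v-\bar H^{-1}(\Phi_E(v)-h)$ has Lipschitz constant $1/2$ on $\mathcal N$. It moves $u$ by at most $\kappa\|h\|$, so it maps the ball of radius $2\kappa\|h\|$ about $u$ into itself. The contraction principle gives (c).

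For (d), let $R'$ consist of the last $m$ columns of $H$. Since $\|R'-\bar R\|\le r$, we have $\|(R'_{\mathcal B})^{-1}\|\le2\kappa$. Let $T\eta$ equal $\eta$ on $\mathcal I$, equal $-(R'_{\mathcal B})^{-T}R'^T\eta$ on $\mathcal B$, and vanish elsewhere. Then $R'^TT\eta=0$, which is the required orthogonality. $\square$

Let $\mathcal E$ be the space of symmetric matrices of order $n+m$ whose lower right $m\times m$ block is zero. For $0<\rho\le r$ and $0<\varepsilon\le r/2$, define

$$\mathcal C(\rho,\varepsilon):=\{E\in\mathcal E:\ \|E\|\le\rho,\ \Phi_E\text{ has a zero }u(E)\text{ with }\|u(E)-\bar u\|\le\varepsilon\}.$$

We identify $E$ with the WLCP whose data are $\bar G+E$, $a$ and $w$. The zero $u(E)$ is unique in $\mathcal N$. We write $z(E)$ for the corresponding solution and $x(E)$ for its first block. After enlarging $L$, we have $\|z(E)-\bar z\|\le L\varepsilon$.

**Remark 2.2** Take $m=0$, $\bar G=I$, $a=0$ and $w=\bar x=(1,\dots,1)^T$. Then $\kappa=1$ for every $n$, and all members of $\mathcal C(\rho,\varepsilon)$ are symmetric and strongly monotone. More generally, the weighted centering problems tested in [20] have mixed form with

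$$G=\begin{pmatrix}M&-A^T\\-A&0\end{pmatrix}\in\mathcal E.$$

If $M$ is positive definite and $A$ has full row rank, small perturbations from $\mathcal E$ stay in this family.

## 3 A resisting perturbation

In this section Assumption A holds. We fix $\rho$, $\varepsilon$, $z_0$ and a method in BB($N$) that does not break down on any member of $\mathcal C(\rho,\varepsilon)$ during the iterations considered.

Calls and outputs are referred to as *events*. Each event *exposes* some vectors of $\mathbb R^{n+m}$:

- a product with $v$ exposes $v$;
- a solve exposes $C_jK(G)^{-1}v$ for $j=1,\dots,N$;
- the output $z_k$ exposes $(x_k,0)$.

**Lemma 3.1** *Let $E,E'\in\mathcal C(\rho,\varepsilon)$. Suppose that $E'-E$ annihilates all vectors exposed by the first $j$ events of the run on $E$. Then these events have the same answers and expose the same vectors in the run on $E'$. All choices made before the next answer is received are also the same.*

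*Proof* Put $G:=\bar G+E$ and $G':=\bar G+E'$, and use induction on the events. Since $E'-E$ is symmetric, both $G'-G$ and $G'^T-G^T$ annihilate the exposed vectors. So products have the same answers. If a solve returns $\eta$ in the run on $E$, then

$$K(G')\eta=K(G)\eta+\sum_iB_i(E'-E)C_i\eta=v.$$

As $K(G')$ is nonsingular, the solve also returns $\eta$ in the run on $E'$. Equal answers lead to equal choices. $\square$

For a subspace $V$ put

$$\operatorname{gap}(u,V):=\operatorname{dist}(u,V+\mathcal Y).$$

A *state* after $j$ events is a triple $(E,V,e)$ such that $E\in\mathcal C(\rho,\varepsilon)$, the subspace $V$ contains all vectors exposed by the first $j$ events of the run on $E$, and $\operatorname{gap}(u(E),V)\ge e>0$.

The next lemma moves the solution by a distance comparable with $e$ without changing the matrix on $V$. Formula (3.1) is a classical symmetric secant update; see [6].

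**Lemma 3.2** *Let $E\in\mathcal C(\rho,\varepsilon)$, $u:=u(E)$ and $\operatorname{gap}(u,V)\ge e$, where $0<e\le\varepsilon$. Let $q$ be the unit vector along the orthogonal projection of $u$ onto $(V+\mathcal Y)^\perp$. Let $h\perp V+\mathbb Ru$ satisfy $\|h\|\le e/(2L)$, and let $u'\in\mathcal N$ solve $\Phi_E(u')=h$. Then there is $\Delta\in\mathcal E$ with*

$$\Phi_{E+\Delta}(u')=0,\qquad\Delta V=\{0\},\qquad\operatorname{range}\Delta\subset\operatorname{span}\{q,h\},\qquad\|\Delta\|\le6\|h\|/e .$$

*Proof* By Lemma 2.1(c), $\|u'-u\|\le e/2$. Hence $\alpha:=q^Tu'\ge e/2$, and $|h^Tu'|=|h^T(u'-u)|\le\alpha\|h\|$. Set

$$\Delta:=-\frac{hq^T+qh^T}{\alpha}+\frac{h^Tu'}{\alpha^2}\,qq^T. \tag{3.1}$$

Then $\Delta u'=-h$ and $\|\Delta\|\le3\|h\|/\alpha$. We have $\Delta V=\{0\}$ because $q,h\perp V$, and $\Delta\in\mathcal E$ because $q\perp\mathcal Y$. $\square$

We call the passage from $E$ to $E+\Delta$ a *move* with vector $h$. Note that $q$ does not depend on $h$. The following lemma is the main step. We put $p_0:=0$.

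**Lemma 3.3** *There is $\theta\in(0,1)$, depending only on $\kappa$, $N$ and $\rho$, with the following property. Let $k\ge0$ and $n-m\ge2000N^8(k+1)^3$. Let $(E_0,V_0,e)$ be a state at the start of iteration $k$, with*

$$E_0\in\mathcal C(\rho/2,\varepsilon/2),\qquad e\le\varepsilon,\qquad\dim V_0\le2N^2k.$$

*Then there is a state $(E_+,V_+,e_+)$ at the end of iteration $k$ such that $V_+\supset V_0$, $(E_+-E_0)V_0=\{0\}$, $\dim V_+\le2N^2(k+1)$,*

$$\|E_+-E_0\|\le\frac{\rho}{6(k+1)^{3/2}},\qquad\|u(E_+)-u(E_0)\|\le\frac{e}{6(k+1)^{3/2}}, \tag{3.2}$$

*and*

$$e_+=\Big(\frac{\theta}{(k+1)^2}\Big)^{4(N+2)}e^{\,p_k+1}. \tag{3.3}$$

*Here $p_k$ refers to the run on $E_+$.*

*Proof* Constants in $O(\cdot)$ depend only on $\kappa$ and $N$. We take $\theta$ small enough for the finitely many requirements below. Put

$$\sigma:=\frac{\theta}{(k+1)^2},\qquad\gamma:=\sigma e,\qquad\nu:=40N^3(k+1),\qquad\beta:=50N^5(k+1)^2 .$$

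Then

$$\gamma\le\sigma,\qquad\sigma\nu\sqrt\beta=O(\theta),\qquad\sigma\sqrt\nu=O\big(\theta(k+1)^{-3/2}\big). \tag{3.4}$$

We shall make one initial move with $\|h\|=O(\gamma\sqrt\nu)$. We then make one move for each of the at most $N+1$ events of the iteration. At a state $(E,V,e')$ with $e'\le e$, this move has $\|h\|\le L\sigma^2e'$.

By Lemmas 2.1(c) and 3.2, these moves change $E$ by a total of $O(\sigma\sqrt\nu)$ and the solution by a total of $O(\sigma\sqrt\nu\,e)$. For small $\theta$ it follows, move by move, that the size condition of Lemma 3.2 and the bounds (3.2) hold. In particular, every intermediate matrix belongs to $\mathcal C(\rho,\varepsilon)$.

**Part 1. Two fixed subspaces.** Put

$$u^0:=u(E_0),\qquad G^0:=\bar G+E_0,\qquad H:=G^0+D(u^0,u^0).$$

Let $T$ and $\psi$ be given by Lemma 2.1 for $E_0$ and $u^0$.

By Lemma 3.1, the matrices specified in Step 1 of iterations $1,\dots,k$ are the same in all runs considered below. Let $\mathcal L$ be the span of the matrices $C_iK(G^0)^{-1}B_j$ over these $k$ factorizations. Then $\dim\mathcal L\le kN^2$. For a subspace $X$, write $\mathcal LX$ for the span of the vectors $Av$ with $A\in\mathcal L$ and $v\in X$.

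Since $|\mathcal I|\ge\nu\beta$, we can choose disjoint sets $\mathcal I_1,\dots,\mathcal I_\nu\subset\mathcal I$ with $\beta$ elements each. Let $Z$ be the span of their indicator vectors, and put

$$S:=Z+\mathcal L(HZ).$$

Then $\dim S\le\nu(1+kN^2)\le40N^5(k+1)^2$.

**Part 2. The initial move.** For each $i$, choose a unit vector $g^{(i)}$ supported on $\mathcal I_i$ such that

$$H^TTg^{(i)}\perp S,\qquad H(g^{(i)}/\psi)\perp V_0+\mathbb Ru^0 .$$

The quotient is taken on $\mathcal I$ and extended by zero. Such a vector exists, because the number of homogeneous linear conditions is at most $\dim S+\dim V_0+1<\beta$.

Put $g:=\sum_ig^{(i)}$. Then $\|g\|=\sqrt\nu$ and $\|\operatorname{diag}(g)\|\le1$. If $\xi\in Z$ has the value $c_i$ on $\mathcal I_i$, then $g\xi=\sum_ic_ig^{(i)}$. Hence

$$\|g\xi\|=\|\xi\|/\sqrt\beta,\qquad H^TT(g\xi)\perp S+\mathcal Y\qquad(\xi\in Z). \tag{3.5}$$

Make the move with $h:=-\gamma H(g/\psi)$, which is orthogonal to $V_0+\mathbb Ru^0$. Call the new matrix $E_1$ and its solution $u^1$. Then $\|u^1-u^0\|=O(\gamma\sqrt\nu)$, and (2.4) gives

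$$\big(H+D(u^0,u^1)-D(u^0,u^0)\big)(u^1-u^0)=-\gamma H(g/\psi).$$

By Lemma 2.1(a) and (b), $u^1-u^0=-\gamma g/\psi+O(\gamma^2\nu)$. Another use of (b) yields

$$D(u^1,u^1)-D(u^0,u^0)=\gamma\operatorname{diag}(g)+O(\gamma^2\nu). \tag{3.6}$$

Moreover, $\operatorname{gap}(u^1,V_0)\ge e/2\ge\sigma^4e$. By Lemma 3.1, $(E_1,V_0,\sigma^4e)$ is a state at the start of iteration $k$.

**Part 3. One event.** Let $(E,V,e')$ be the current state, with $e'\le e$ and $u:=u(E)$. We enlarge $V$ only by exposed vectors, so throughout the iteration

$$\dim V\le2N^2k+N^2+1\le2N^2(k+1).$$

Let $q$ be as in Lemma 3.2, and put $X:=\operatorname{range}(E-E_0)+\mathbb Rq$. At most $N+1$ moves have been made, so $\dim X\le2N+3\le5N$.

Consider the next event in the run on $E$. If it is a product or an output, let $U$ be the span of the vector it exposes. If it is a solve with matrix $K$ and right-hand side $v$, let $U$ be the span of the $N$ vectors $C_iK(G^0)^{-1}v$. Put

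$$W:=V+\mathbb Ru+U+X+\mathcal LX .$$

Then

$$\dim W\le2N^2(k+1)+1+6N+5kN^3\le9N^3(k+1)<\nu/4 .$$

Since $\dim Z=\nu$, there is $\xi\in Z$ with $\|\xi\|=\sigma^2e'$ such that

$$\xi,\quad H\xi,\quad T(g\xi),\quad H^TT(g\xi)\quad\text{are all orthogonal to }W. \tag{3.7}$$

Make the move with $h:=H\xi$. Call the new matrix $E'$ and its solution $u'=u+d$. By Lemma 3.1, the run on $E'$ has the same past and makes the same next request. Let $V'$ be spanned by $V$ and the vectors that this event exposes in the run on $E'$. We shall bound $\operatorname{gap}(u',V')$ from below.

Put $\Lambda:=D(u,u')-D(u^0,u^0)$. Both $u$ and $u'$ lie within $O(\sigma^2e)=O(\gamma\sigma)$ of $u^1$. So (3.4) and (3.6) give

$$\Lambda=\gamma\operatorname{diag}(g)+O(\gamma\sigma\nu),\qquad\|\Lambda\|=O(\gamma). \tag{3.8}$$

By (2.4),

$$(H+E-E_0+\Lambda)\,d=H\xi . \tag{3.9}$$

The matrix $E-E_0$ is symmetric and $\xi$ is orthogonal to its range, so $(E-E_0)\xi=0$. Hence $(H+E-E_0+\Lambda)(d-\xi)=-\Lambda\xi$. By Lemma 2.1(a),

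$$\|d-\xi\|=O(\gamma)\|\xi\|. \tag{3.10}$$

**Case 1. The event is a product or an output.** Then $V'\subset W$, $u\in W$ and $\xi\perp W+\mathcal Y$. By (3.10),

$$\operatorname{gap}(u',V')\ge\frac{\xi^Td}{\|\xi\|}\ge\frac{\|\xi\|}{2}\ge\sigma^4e'.$$

We continue from the state $(E',V',\sigma^4e')$.

**Case 2. The event is a solve.** Let $\eta$ be its answer in the run on $E'$. By (2.2),

$$C_i\eta=C_iK(G^0)^{-1}v-\sum_jC_iK(G^0)^{-1}B_j\,(E'-E_0)C_j\eta .$$

The range of $E'-E_0$ lies in $X+\mathbb RH\xi$. Therefore $C_i\eta\in U+\mathcal LX+\mathcal L(HZ)$, and $V'\subset W+S$.

Put $\zeta:=H^TT(g\xi)$. By (3.5) and (3.7), $\zeta$ is orthogonal to $W+S+\mathcal Y$. This space contains $V'+\mathcal Y$, $u$ and $\xi$. Using (3.9) and $T(g\xi)\perp X$, we obtain

$$\zeta^Tu'=\zeta^T(d-\xi)=\big(T(g\xi)\big)^TH(d-\xi)=-\big(T(g\xi)\big)^T\Lambda d .$$

By (3.8) and (3.10), followed by (3.4) and (3.5),

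$$\Lambda d=\gamma\,g\xi+O(\gamma\sigma\nu\|\xi\|)=\gamma\,g\xi+O(\gamma\theta\|g\xi\|).$$

Since $T(g\xi)$ agrees with $g\xi$ on $\mathcal I$, their inner product is $\|g\xi\|^2$. Thus $|\zeta^Tu'|\ge\gamma\|g\xi\|^2/2$ for small $\theta$, while $\|\zeta\|\le L^2\|g\xi\|$. Consequently,

$$\operatorname{gap}(u',V')\ge\frac{|\zeta^Tu'|}{\|\zeta\|}\ge\frac{\gamma\|\xi\|}{2L^2\sqrt\beta}=\frac{\sigma^3e\,e'}{2L^2\sqrt\beta}\ge\sigma^4e\,e'.$$

We continue from the state $(E',V',\sigma^4e\,e')$.

Repeat Part 3 until the output of iteration $k$ has been treated. Each of the at most $N+2$ moves contributes a factor $\sigma^4$, and each solve contributes a further factor $e$. Decreasing the final bound if necessary gives (3.3). $\square$

## 4 Maximal convergence order

We first give the worst-case bound. It applies even if the method is designed with knowledge of $\bar G$, $\bar z$, $\rho$ and $\varepsilon$.

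**Theorem 4.1** *Let Assumption A hold and let $0<\rho\le r$. There is $c\in(0,1)$, depending only on $\kappa$, $N$ and $\rho$, with the following property. Let $0<\varepsilon\le r/2$, $\bar k\ge1$ and*

$$n-m\ge2000N^8(\bar k+1)^3. \tag{4.1}$$

*Fix $z_0$ and a deterministic method in BB($N$) that completes $\bar k$ iterations without breakdown on every member of $\mathcal C(\rho,\varepsilon)$. Then there is $E\in\mathcal C(\rho,\varepsilon)$ such that the run on $E$ satisfies*

$$\|x_k-x(E)\|\ge(c\varepsilon)^{(p_1+1)\cdots(p_k+1)},\qquad k=1,\dots,\bar k. \tag{4.2}$$

*Proof* Since $\operatorname{gap}(\bar u,\{0\})=\|\bar x\|\ge1/\kappa\ge\varepsilon$, the triple $(0,\{0\},\varepsilon)$ is a state before the first event. Apply Lemma 3.3 for $k=0,\dots,\bar k$, and call the resulting states $(E^{(k)},V^{(k)},e_k)$. The numbers $e_k$ decrease and $\sum_{k\ge0}(k+1)^{-3/2}<3$. So (3.2) keeps every $E^{(k)}$ in $\mathcal C(\rho/2,\varepsilon/2)$, as the lemma requires.

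Let $E:=E^{(\bar k)}$. The difference $E-E^{(k)}$ annihilates $V^{(k)}$. By Lemma 3.1, the runs on $E$ and $E^{(k)}$ agree through iteration $k$, and so $(x_k,0)\in V^{(k)}$. By (3.2), $\|u(E)-u(E^{(k)})\|\le e_k/2$. Therefore

$$\|x_k-x(E)\|\ge\operatorname{gap}\big(u(E),V^{(k)}\big)\ge e_k/2 .$$

Put $\pi_k:=\prod_{i=0}^k(p_i+1)$, so that $\pi_k\ge2^k$. Iterating (3.3) gives

$$\frac{\ln e_k}{\pi_k}=\ln\varepsilon-4(N+2)\sum_{i=0}^k\frac{1}{\pi_i}\ln\frac{(i+1)^2}{\theta}\ge\ln(2c\varepsilon),$$

where $c$ is defined by the convergent series

$$\ln(2c):=-4(N+2)\sum_{i\ge0}2^{-i}\ln\frac{(i+1)^2}{\theta}.$$

Hence $e_k/2\ge(c\varepsilon)^{\pi_k}$, which proves (4.2). $\square$

Theorem 4.1 finds hard problems near *every* regular problem of large size. We now use this to show that almost every problem is hard.

Call a method *semialgebraic* if, for each $k$, the map $(G,a,w,z_0)\mapsto z_k$ has a semialgebraic graph. The map is defined where no breakdown has occurred by iteration $k$. This condition holds whenever each iteration makes its choices by a bounded number of arithmetic operations, rational powers and comparisons.

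We use three standard facts [2, 8].

1. A set defined from semialgebraic sets by a first-order formula is semialgebraic.
2. A semialgebraic set with empty interior has Lebesgue measure zero.
3. A semialgebraic function $f:(0,1)\to[0,\infty)$ either vanishes near $0$, or satisfies $f(t)/t^\alpha\to c_0$ as $t\downarrow0$ for some $c_0>0$ and rational $\alpha$.

Let $\mathcal G$ be any linear space of matrices of order $n+m$ that contains $\mathcal E$. The main examples are $\mathcal E$ itself and the space of all matrices. Let $\Omega$ be the set of triples $\omega=(G,z^*,v)$ with $G\in\mathcal G$, $z^*,v\in\mathbb R^{2n+m}$ and $x^*,s^*>0$. Such a triple specifies a starting direction $v$ and the WLCP with solution $z^*$ whose data are

$$G,\qquad w:=x^*s^*,\qquad a:=Gu^*-(s^*,0).$$

**Theorem 4.2** *Let $k\ge1$ and $n-m\ge2000N^8(k+1)^3$. Consider a semialgebraic method in BB($N$) with at most $p$ solves per iteration. For almost every $(G,z^*,v)\in\Omega$ there are $c_0,t_0>0$ such that, for all $0<t<t_0$, the run from $z_0=z^*+tv$ either breaks down by iteration $k$ or satisfies*

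$$\|z_k-z^*\|\ge c_0\,t^{(p+1)^k}. \tag{4.3}$$

*Suppose that the method also uses a finite-dimensional random vector with a fixed distribution, and is semialgebraic jointly in this vector and the data. Then, for almost every triple, the same conclusion holds with probability one, where $c_0$ and $t_0$ may depend on the random vector.*

*Proof* Put $\pi:=(p+1)^k$. Let $f(\omega,t):=\|z_k-z^*\|$, with $f(\omega,t):=1$ in case of breakdown. This function is semialgebraic. By Fact 3, every $\omega$ at which the conclusion fails belongs to one of the sets

$$\Omega_j:=\{\omega\in\Omega:\ f(\omega,t)\le t^{\pi+1/j}\text{ for all }0<t<1/j\},\qquad j=1,2,\dots.$$

By Facts 1 and 2, it suffices to show that each $\Omega_j$ has empty interior.

Suppose that $\Omega_j$ contains an open ball. The rational function $\det\big(G+\operatorname{diag}(s^*/x^*,0)\big)$ is not identically zero on $\Omega$. Indeed, it is nonzero when

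$$G=\begin{pmatrix}0&A^T\\A&0\end{pmatrix},\qquad\operatorname{rank}A=m.$$

So we may take the ball to be centered at a triple $(\bar G,\bar z,\bar v)$ that satisfies Assumption A.

Fix small $\rho,\eta>0$. For small $t>0$, put $\varepsilon:=\eta t$ and $z_0:=\bar z+t\bar v$. To each $E\in\mathcal C(\rho,\varepsilon)$ associate

$$\omega_E:=\Big(\bar G+E,\ z(E),\ \bar v+\frac{\bar z-z(E)}{t}\Big)\in\Omega .$$

All these triples give the same $a$ and $w$ and, for this $t$, the same starting point $z_0$. Since $\|z(E)-\bar z\|\le L\eta t$, we can choose $\rho$ and $\eta$ independently of $t$ so that they all lie in the ball.

It follows that $f(\omega_E,t)\le t^{\pi+1/j}<1$ for every $E\in\mathcal C(\rho,\varepsilon)$. In particular, no breakdown occurs on this class. Theorem 4.1 now gives

$$(c\eta t)^\pi\le t^{\pi+1/j},$$

with $c$ independent of $t$. This is false for small $t$, which proves the first assertion.

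For a randomized method, consider the pairs formed by a triple and a value of the random vector at which the conclusion fails. They form a semialgebraic, hence measurable, set. For each fixed value of the random vector, its section is a null set. Fubini's theorem gives the second assertion. $\square$

Taking $k=1$ gives a statement about the usual local order.

**Corollary 4.1** *Let $n-m\ge16000N^8$, and fix a semialgebraic method in BB($N$) with at most $p$ solves per iteration. For almost every pair $(G,z^*)$, the method cannot be well defined for all $z_0\ne z^*$ near $z^*$ and satisfy*

$$\|z_1-z^*\|=o\big(\|z_0-z^*\|^{p+1}\big)\qquad(z_0\to z^*).$$

The choice $\mathcal G=\mathcal E$ covers almost every strictly convex weighted centering problem of this size, since these problems form an open subset of the parameter space (Remark 2.2).

**Remark 4.1** Some conditions on the dimension and the weights are necessary. A total of $n+m$ products determines $G$, so a method with memory can eventually output an exact solution. Next, suppose that $w=0$ and the solution is strictly complementary. A nearby starting point then shows which of $x_i,s_i$ vanishes for each $i$. If the resulting linear system is nonsingular, one solve gives the exact solution.

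## 5 Optimality of the Levenberg-Marquardt method

The order $p+1$ of (2.3) is known [9, 10, 20]. We include a short proof at regular solutions, because the comparison with Theorem 4.1 needs constants that are independent of the dimension.

**Lemma 5.1** *Under Assumption A there is $C\ge1$, depending only on $\kappa$, $\mu$ and $\tau$, with the following property. If $\varepsilon\le1/(2C)$ and $E\in\mathcal C(\rho,\varepsilon)$, then (2.3) started at $z_0=\bar z$ is well defined and*

$$\|z_k-z(E)\|\le(C\varepsilon)^{(p+1)^k},\qquad k\ge0 .$$

*Proof* Constants in $O(\cdot)$ now depend only on $\kappa$, $\mu$ and $\tau$. Put $z^*:=z(E)$. Since $x_i^*s_i^*=w_i$, differentiation gives

$$\nabla\phi_i(x_i^*,s_i^*)=\tfrac32(4-\tau)(x_i^*+s_i^*)\,(s_i^*,x_i^*)^T .$$

Eliminating the $s$-block from a linear system with matrix $F'(z^*)$ therefore leaves the matrix $\bar G+E+D(u^*,u^*)$. By Lemma 2.1(a), $F'(z^*)$ and its inverse have norm $O(1)$.

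The radicand in $\phi_i$ is at least $(4-\tau)/\kappa$, and the variable part of $F'$ consists of two diagonal blocks. Hence $F'$ has Lipschitz constant $O(1)$ on the unit ball about $z^*$.

Let $e:=\|z_{k-1}-z^*\|$ be small, and put $J_\lambda:=(J^TJ+\lambda I)^{-1}J^T$. Then $\|J^{-1}\|=O(1)$, $\|J_\lambda\|=O(1)$ and $\lambda=O(e)$, so

$$I-J_\lambda J=\lambda(J^TJ+\lambda I)^{-1}=O(e).$$

If $\|t^j-z^*\|\le e$, then $F(t^j)=J(t^j-z^*)+O(e\|t^j-z^*\|)$. Thus there is $C_1\ge1$ such that, whenever $C_1e\le1$,

$$\|t^{j+1}-z^*\|\le C_1e\,\|t^j-z^*\|,\qquad j=0,\dots,p-1.$$

It follows that $C_1\|z_k-z^*\|\le(C_1e)^{p+1}$. Since $\|z_0-z^*\|\le L\varepsilon$, the claim holds with $C:=C_1L$. $\square$

The proof also shows that $\|F(z)\|$ is comparable to $\|z-z^*\|$ near $z^*$. Our hard problems therefore satisfy the local error bound assumed in [20]. For small $\varepsilon$, TS-LMM accepts every full step on them and coincides with (2.3) for $p=2$.

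**Corollary 5.1** *Assume the hypotheses of Theorem 4.1, and let $\varepsilon\le c/(2C^2)$. Start the LM methods at $\bar z$.*

*(a) Suppose that the given method makes at most $p$ solves per iteration, and let $1\le k\le\bar k$. Its worst-case error on $\mathcal C(\rho,\varepsilon)$ after $k$ iterations is at least that of the $p$-step LM method after $k+1$ iterations.*

*(b) Let a factorization cost $\chi\ge0$, let a solve cost $1$, and let products be free. Put*

$$\Gamma:=\min_{p\ge1}\frac{\chi+p}{\ln(p+1)},$$

*let $p_*$ be a minimizing integer, and let $0<\eta<c\varepsilon$. Suppose that the given method reaches error at most $\eta$ within $\bar k$ iterations on every member of $\mathcal C(\rho,\varepsilon)$. Then its worst-case cost of doing so is at least*

$$\Gamma\ln\frac{\ln\eta}{\ln(c\varepsilon)} .$$

*The $p_*$-step LM method reaches this error at cost at most*

$$\Gamma\ln\frac{\ln\eta}{\ln(C\varepsilon)}+\chi+p_* .$$

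*Proof* We have $(C\varepsilon)^{p+1}\le(C\varepsilon)^2\le c\varepsilon$. So (a) follows from Theorem 4.1 and Lemma 5.1.

For (b), take the problem given by Theorem 4.1. An iterate $z_k$ with error at most $\eta$ must have $\pi_k\ge\ln\eta/\ln(c\varepsilon)$. This also holds for $k=0$, by the proof of that theorem. The cost of the iterate is

$$\sum_{i=1}^k(\chi+p_i)\ge\Gamma\ln\pi_k .$$

The upper bound follows from Lemma 5.1 by rounding up the number of iterations. $\square$

Choosing $p$ to minimize $(\chi+p)/\ln(p+1)$ is the classical way to tune Shamanskii's method; see Brent [3]. Part (b) shows that the resulting leading constant is optimal among deterministic black-box methods on these classes.

## 6 Conclusions

We determined the local order that one factorization and $p$ black-box solves can deliver for large WLCPs in mixed form with positive weights. It is $p+1$, both in the worst case near every regular problem and, for semialgebraic methods, at almost every problem. Within this model and the range (4.1), the cubic order of TS-LMM cannot be raised by another complementarity function, another damping rule, a bounded number of extra residual evaluations, or memory.

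Three questions remain open. First, the threshold (4.1) is crude and far exceeds the problem sizes tested in [20]. We do not know whether a threshold linear in $\bar k$ suffices. Second, our perturbations change the block $M$, so they do not settle the weighted centering problem of linear programming, where $M=0$ is known in advance. Third, the model excludes methods that read all entries of $G$ or use the triangular factors separately. A lower bound for such methods would need a different measure of work.
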